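# Learning the Environment: The Minimax Rate for a Prior over a VC Class

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that knew the probability measure generating its tasks would have the best possible bias for learning them. This paper determines how quickly that measure can be learnt when each task is seen through only a few labelled examples. The tasks are Boolean functions from a class of VC dimension $d$, the measure has an $\alpha$-Hölder density, and error is measured in total variation. Yang, Hanneke and Carbonell (2015) left open both the minimax rate for this problem and the best way of dividing examples among tasks.

With $n$ tasks and $d$ examples of each, the minimax risk is shown to be $n^{-\alpha/(2\alpha+3d)+o(1)}$. This improves both of the known bounds. If $N$ examples may be divided among tasks at will, even adaptively, the risk is of exact order $N^{-\alpha/(2\alpha+d+1)}$, and the best number of examples per task is of order $N^{1/(2\alpha+d+1)}$. For classes with bounded disagreement coefficient the exponent is found for every number of examples per task from $d$ upwards.

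The estimator quantizes the hypothesis space by the labels of random inputs. Its analysis rests on a new bound for the coefficients needed to interpolate a function on a VC class by a polynomial of degree $d$.

# 1 Introduction

Suppose that each of a great many readers has marked a handful of messages as wanted or unwanted. No reader has supplied enough data for his or her own rule to be learnt. Nevertheless, the data may reveal which rules are common in the population, and that is what a filter needs to know when a new reader arrives.

Baxter (1994) formalised such situations by placing a probability measure $Q$, the *environment*, on a set $\mathcal H$ of functions $h\colon X\to\{0,1\}$. The learner receives an *$(n,m)$ sample*
$$
\begin{matrix}
(x_{11},h_1(x_{11})) & \cdots & (x_{1m},h_1(x_{1m}))\\
\vdots & \ddots & \vdots\\
(x_{n1},h_n(x_{n1})) & \cdots & (x_{nm},h_n(x_{nm})),
\end{matrix}
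$$
in which the tasks $h_i$ are drawn from $Q$ and the inputs $x_{ij}$ from a measure $P$ on $X$, all independently. Baxter used this sample to select a representation. The goal here is to estimate $Q$ itself.

Yang, Hanneke and Carbonell (2013) showed that if $\mathcal H$ has VC dimension $d$, then rows of length $m=d$ determine $Q$, while shorter rows need not. In a later paper (2015) they studied the worst-case risk $R(n,m)$ for environments with $\alpha$-Hölder densities, and gave the bounds
$$
\Omega\Big(n^{-\frac{\alpha}{2\alpha+2d}}\Big)\;\le\; R(n,d)\;\le\;\tilde O\Big(n^{-\frac{\alpha^2}{2(d+2\alpha)(\alpha+2d+2)}}\Big).
$$
These appear to be the best previously known. The same paper asks four questions. Can either bound be improved? How does the risk vary with $m$? Which $m$ is best for a given total $nm$? What is the best rate when $N$ examples may be taken from any number of tasks?

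The answer to the first question is that neither exponent is the true one:
$$
R(n,d)=n^{-\frac{\alpha}{2\alpha+3d}+o(1)}.
$$
For example, when $\alpha=1$ and $d=10$ the earlier bounds place the exponent between $1/552$ and $1/22$. Its value is $1/32$.

The last two questions are answered up to constant factors. The best rate is $N^{-\alpha/(2\alpha+d+1)}$, and rows of equal length attain it precisely when $m\asymp N^{1/(2\alpha+d+1)}$.

For the second question, the risk stops improving in order at $m\asymp n^{1/(2\alpha+d)}$. Below that point the worst-case risk is $(nm^{2d})^{-\alpha/(2\alpha+3d)}n^{o(1)}$ among classes with bounded disagreement coefficient. For arbitrary classes the upper bound proved here has $m^d$ in place of $m^{2d}$, so this one question is not fully settled.

The method has a parallel in Baxter's treatment of vector quantization. He observed that a measure on functions induces a *canonical distortion measure* on their domain, and that the reconstruction error under this distortion governs piecewise constant approximation. Here the two spaces exchange roles. Each input $x$ is a function $h\mapsto h(x)$ on $\mathcal H$, so $P$ is an environment for $\mathcal H$, and its canonical distortion measure is
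$$
\rho(h,h')=\int_X |h(x)-h'(x)|\,dP(x).
$$
The labels of $k$ random inputs quantize $\mathcal H$ with reconstruction error $O(1/k)$. A row of the sample is then a code word of length $k$ from which all but $m$ bits have been erased. Partitions by random inputs also appear in Yang et al. (2015). The main new work lies in finding the cost of the erasures.

## 1.1 Overview of the paper

Section 2 bounds the risk by a reconstruction error plus a decoding noise. Section 3 constructs three decoders, and Section 4 gives the lower bounds. The results are assembled in Section 5. The combinatorial theorem behind the decoders is proved in Appendix A.

# 2 Quantizing the Hypothesis Space

In this section the estimation problem is stated precisely and reduced to a finite decoding problem.

## 2.1 The general problem

Fix an integer $d\ge1$ and reals $0<\alpha\le1$ and $L>0$. The letters $A$ and $c$ denote positive constants that depend only on these parameters and may change from line to line.

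**Definition 2.1.** A *scenario* $\mathcal S$ consists of a probability space $(X,P)$, a class $\mathcal H$ of Boolean functions on $X$ of VC dimension at most $d$, and a reference probability measure $Q_0$ on $\mathcal H$. An environment $Q$ is *smooth* if it has a density $f$ with respect to $Q_0$ satisfying
$$
|f(h)-f(h')|\le L\rho(h,h')^\alpha\qquad\text{for all }h,h'\in\mathcal H.
$$
Define
$$
R_{\mathcal S}(n,m)=\inf_{\hat Q}\ \sup_{Q\text{ smooth}}\mathbb E\|\hat Q-Q\|,\qquad R(n,m)=\sup_{\mathcal S}R_{\mathcal S}(n,m).
$$
Here $\hat Q$ is a possibly randomised function of the $(n,m)$ sample, and $\|\nu\|=\frac12|\nu|(\mathcal H)$.

As in Yang et al. (2015), the learner knows the scenario. It may output a signed measure, since passing to a nearest member of any family known to contain $Q$ at most doubles the error. The map $(h,x)\mapsto h(x)$ is assumed jointly measurable, and $\mathcal H$ is assumed to satisfy the usual measurability conditions of VC theory.

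Two standard facts are needed about a set $C\subseteq\{0,1\}^k$ of VC dimension at most $d$. The first is Sauer's bound $|C|\le(k+1)^d$. The second concerns the *one-inclusion graph* of $C$, in which two members are joined by an edge *in direction $i$* if they differ only in coordinate $i$. It is due to Haussler, Littlestone and Warmuth (1994); see also Haussler (1995).

**Lemma 2.1.** *The one-inclusion graph of $C$ can be oriented so that every vertex is the tail of at most $d$ edges.*

## 2.2 The reconstruction error

For $\mathbf x\in X^k$, call $h(\mathbf x)=(h(x_1),\dots,h(x_k))$ the *code word* of $h$. Put
$$
q(\mathbf x,u)=Q\{h:h(\mathbf x)=u\},\qquad q_0(\mathbf x,u)=Q_0\{h:h(\mathbf x)=u\},
$$
and let $C_{\mathbf x}=\{u:q_0(\mathbf x,u)>0\}$. This set has VC dimension at most $d$.

The next lemma is essentially the bound of Haussler, Kearns and Schapire (1994) for the Gibbs algorithm.

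**Lemma 2.2.** *Let $\mathbf x\sim P^k$ and $h\sim Q_0$ be independent, and draw $h'$ from $Q_0$ conditioned on $h'(\mathbf x)=h(\mathbf x)$. Then $\mathbb E\rho(h,h')\le 2d/(k+1)$.*

**Proof.** The expectation is the probability that $h$ and $h'$ differ on a further input $x_{k+1}\sim P$. Given all $k+1$ inputs, and suppressing them from the notation, this probability is
$$
\sum_{\{u,v\}}\frac{2q_0(u)q_0(v)}{q_0(u)+q_0(v)},
$$
where the sum is over the edges of $C_{(x_1,\dots,x_{k+1})}$ in direction $k+1$. Each term is at most twice the mass of the tail of its edge. By Lemma 2.1 the sum over all $k+1$ directions is at most $2d$. By symmetry each direction makes the same expected contribution. □

## 2.3 Decoders

**Definition 2.2.** An *$(m,k)$ decoder* consists of a random set $I\subseteq\{1,\dots,k\}$ of size at most $m$, whose law does not depend on $\mathbf x$, and real functions $\psi_{\mathbf x,u}$, measurable in $\mathbf x$, such that
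$$
\mathbb E_I\,\psi_{\mathbf x,u}(I,v|_I)=\mathbf 1\{u=v\}\qquad\text{for all }u,v\in C_{\mathbf x}.
$$
Its *noise* is $\Lambda=\mathbb E_{\mathbf x}\sum_{u\in C_{\mathbf x}}\sigma(\mathbf x,u)$, where $\mathbf x\sim P^k$ and
$$
\sigma(\mathbf x,u)^2=\sum_{v\in C_{\mathbf x}}q_0(\mathbf x,v)\,\mathbb E_I\,\psi_{\mathbf x,u}(I,v|_I)^2.
$$

Different tasks are observed at different inputs, so no single $\mathbf x$ serves for all of them. The estimator below gives each task its own quantization, obtained by padding its row with unlabelled inputs.

**Lemma 2.3.** *If $\mathcal S$ has an $(m,k)$ decoder with finite noise $\Lambda$, then*
$$
R_{\mathcal S}(n,m)\le L\Big(\frac{2d}{k}\Big)^\alpha+\Lambda\sqrt{\frac{2(1+L)}{n}}.
$$

**Proof.** For almost every $(\mathbf x,h)$ the code word $h(\mathbf x)$ lies in $C_{\mathbf x}$. Define
$$
s(\mathbf x,h)=\frac{\sigma(\mathbf x,h(\mathbf x))}{q_0(\mathbf x,h(\mathbf x))},\qquad \bar s(h)=\mathbb E_{\mathbf x}s(\mathbf x,h),\qquad G_h=\{\mathbf x:s(\mathbf x,h)\le2\bar s(h)\}.
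$$
Then $\int\bar s\,dQ_0=\Lambda$ by Fubini's theorem, and $P^k(G_h)\ge\frac12$ by Markov's inequality. None of these objects depends on $Q$.

For task $i$, draw a fresh copy of $I$. Place the first $|I|$ inputs of row $i$ in the positions $I$, and fill the other positions with fresh draws from $P$. The resulting $\mathbf x$ has law $P^k$, the variables $\mathbf x$, $I$ and $h_i$ are independent, and $h_i(\mathbf x)|_I$ is known to the learner. Put
$$
Y_i(h)=\frac{\mathbf 1\{\mathbf x\in G_h\}}{P^k(G_h)}\cdot\frac{\psi_{\mathbf x,h(\mathbf x)}\big(I,h_i(\mathbf x)|_I\big)}{q_0(\mathbf x,h(\mathbf x))},\qquad \hat f=\frac1n\sum_{i=1}^nY_i,
$$
and let $\hat Q$ have density $\hat f$ with respect to $Q_0$. The $Y_i$ are independent and identically distributed.

By the definition of a decoder,
$$
\mathbb EY_i(h)=\mathbb E\Big[\frac{q(\mathbf x,h(\mathbf x))}{q_0(\mathbf x,h(\mathbf x))}\ \Big|\ \mathbf x\in G_h\Big].
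$$
The ratio is the mean of $f(h')$, with $h'$ as in Lemma 2.2. Conditioning on $G_h$ at most doubles the expectation of a nonnegative quantity. Hence, by Lemma 2.2 and Jensen's inequality,
$$
\int|\mathbb EY_i-f|\,dQ_0\le2L\,\mathbb E\rho(h,h')^\alpha\le2L(2d/k)^\alpha.
$$

Since $\rho\le1$ and $\int f\,dQ_0=1$, we have $f\le1+L$, and so $q\le(1+L)q_0$. Thus
$$
\mathbb EY_i(h)^2\le\frac{(1+L)\,\mathbb E\big[\mathbf 1_{G_h}\,s(\mathbf x,h)^2\big]}{P^k(G_h)^2}\le8(1+L)\bar s(h)^2.
$$
It follows that $\int\mathbb E|\hat f-\mathbb E\hat f|\,dQ_0\le\Lambda\sqrt{8(1+L)/n}$. Add the two bounds and halve. □

# 3 Bounds for Learning the Environment

This section applies Lemma 2.3 three times. The first decoder sees whole code words. The second recovers from erasures, and the third does so separately within each cell of a coarser quantization.

## 3.1 Many examples per task

**Theorem 3.1.** *For all $n,m\ge1$,*
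$$
R(n,m)\le A\big(m^{-\alpha}+n^{-\alpha/(2\alpha+d)}\big).
$$

**Proof.** For $k\le m$ take $I=\{1,\dots,k\}$ and $\psi_{\mathbf x,u}(I,v)=\mathbf 1\{u=v\}$. Then $\sigma^2=q_0$, so $\Lambda\le(k+1)^{d/2}$ by Cauchy–Schwarz and Sauer's bound. Apply Lemma 2.3 with $k=\min\{m,\lceil n^{1/(2\alpha+d)}\rceil\}$. □

## 3.2 Few examples per task

**Definition 3.1.** Let $C\subseteq\{0,1\}^K$ with $K$ finite. For $U\subseteq K$ and $u\in\{0,1\}^U$, the *conjunction* $[u]$ is the function $v\mapsto\mathbf 1\{v|_U=u\}$ on $C$. Its *width* is $|U|$. The *weight* $W(\phi)$ of a function $\phi\colon C\to\mathbb R$ is the least value of $\sum_i|a_i|$ over all expansions $\phi=\sum_ia_i[u_i]$ into conjunctions of width at most $d$.

If $C$ has VC dimension at most $d$, such expansions always exist (Frankl and Pach, 1983; Smolensky, 1997). What matters here is their size. From now on $\tau$ denotes any function of the form
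$$
\tau(k)=\exp\Big(A\sqrt{\ln(k+16)\,\ln\ln(k+16)}\Big)=k^{o(1)}.
$$
Theorem A.1 of the appendix states that, with $k=|K|$,
$$
\sum_{u\in C}W([u])\le(k+1)^d\,\tau(k).\tag{1}
$$

**Theorem 3.2.** *For all $n\ge1$ and $m\ge d$,*
$$
R(n,m)\le A\,n^{-\alpha/(2\alpha+d)}+\tau(n)\,(nm^d)^{-\alpha/(2\alpha+3d)}.
$$

**Proof.** Let $k=\lceil(nm^d)^{1/(2\alpha+3d)}\rceil$. If $k\le m$, the result follows from Theorem 3.1. Otherwise $(k-1)^{2\alpha+3d}<n(k-1)^d$, so $k\le n$.

Let $I$ be a uniformly random set of $m$ positions. Since $m-d+1\ge m/d$, every set $U$ of at most $d$ positions satisfies
$$
p_U:=\Pr(U\subseteq I)\ge\Big(\frac m{dk}\Big)^d.
$$
For $u\in C_{\mathbf x}$ take an expansion $[u]=\sum_ia_i[u_i]$ of least weight, with $u_i\in\{0,1\}^{U_i}$. Choose it to depend only on $u$ and $C_{\mathbf x}$, and put
$$
\psi_{\mathbf x,u}(I,y)=\sum_i\frac{a_i}{p_{U_i}}\,\mathbf 1\{U_i\subseteq I,\ y|_{U_i}=u_i\}.\tag{2}
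$$
This is a decoder. The $i$th term has $L^2$ norm at most $|a_i|\,p_{U_i}^{-1/2}$, so $\sigma(\mathbf x,u)\le(dk/m)^{d/2}W([u])$. By (1),
$$
\Lambda\le\tau(k)\,k^{3d/2}m^{-d/2}.
$$
Substitute this in Lemma 2.3. □

*Remark.* At the corresponding point, the arXiv version of Yang et al. (2015) bounds the mass of a code word, under a difference of two environments, by $(k-d)^2d$ times the largest $d$-point marginal. That inequality fails for $d\ge3$ and large $k$. On the subsets of $\{1,\dots,k\}$ of size at most $d$, the measure $\sum_{|S|=d}\sum_{T\subseteq S}(-1)^{|T|}\delta_T$ has all its $d$-point marginals equal to $\pm1$, yet it has mass $\binom kd$ at the empty set. Nothing here uses that step, and Theorem 3.2 implies their stated rate.

## 3.3 Local decoding

The next condition is a uniform version of the disagreement coefficient of Hanneke (2007).

**Definition 3.2.** A scenario has *disagreement coefficient at most $\theta$* if, whenever $\mathcal H'\subseteq\mathcal H$ has $\rho$-diameter at most $r$, the inputs on which the members of $\mathcal H'$ are not unanimous have probability at most $\theta r$.

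**Theorem 3.3.** *For such a scenario, and all $n\ge1$ and $m\ge d$,*
$$
R_{\mathcal S}(n,m)\le A\,n^{-\alpha/(2\alpha+d)}+\tau(n)\,(nm^{2d})^{-\alpha/(2\alpha+3d)},
$$
*where the constants may also depend on $\theta$.*

**Proof.** If $m<2d$, use Theorem 3.2. Otherwise let $l=\lfloor m/2\rfloor\ge d$ and $k=\lceil(nm^{2d})^{1/(2\alpha+3d)}\rceil$. As before, it may be assumed that $m<k\le n$. Use code words of length $l+k$. Let $I$ consist of the first $l$ positions and a uniformly random $l$ of the others.

For $w\in\{0,1\}^l$, let $C_w$ be the set of words in $C_{\mathbf x}$ beginning with $w$, and let $q_w$ be its mass under $q_0$. Let $K_w$ be the set of positions at which the words of $C_w$ are not unanimous. For $u\in C_w$, form (2) from a least-weight expansion in the class $C_w|_{K_w}$, and multiply it by the indicator that the first $l$ bits equal $w$. This is a decoder, and by (1),
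$$
\sum_u\sigma(\mathbf x,u)\le\Big(\frac{dk}l\Big)^{d/2}\tau(k)\sum_w\sqrt{q_w}\,(1+|K_w|)^d.
$$

Condition on $x_1,\dots,x_l$. This fixes the $q_w$, and $\sum_w\sqrt{q_w}\le(l+1)^{d/2}$. Let $r$ be the largest $\rho$-diameter of the cells into which these inputs divide $\mathcal H$. Then $|K_w|$ is dominated by a binomial variable of mean at most $k\theta r$, so
$$
\mathbb E\big[(1+|K_w|)^d\mid x_1,\dots,x_l\big]\le A(1+kr)^d.
$$

The $\varepsilon$-net theorem (Blumer et al., 1989) states that, for $\varepsilon\ge8/l$, a sample of size $l$ misses some set of probability exceeding $\varepsilon$ in a class with growth function $\Pi$ with probability at most $2\Pi(2l)2^{-\varepsilon l/2}$. Applied to the sets $\{h\ne h'\}$, it gives
$$
\Pr(r>\varepsilon)\le2(2l+1)^{2d}\,2^{-\varepsilon l/2}.
$$
Hence $\mathbb Er^d\le A(\ln(2l)/l)^d$. Absorbing the logarithm into $\tau$ yields $\Lambda\le\tau(k)\,k^{3d/2}m^{-d}$, and Lemma 2.3 completes the proof. □

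# 4 Lower Bounds

A single scenario, which does not vary with the sample size, supplies all the lower bounds. It is analysed by Assouad's method (see Tsybakov, 2009).

## 4.1 An environment of thresholds

Let $P$ be uniform on $X=\{1,\dots,d\}\times[0,1]$. For $z\in[0,1]^d$ put $h_z(i,x)=\mathbf 1\{x\le z_i\}$, and let $Q_0$ be Lebesgue measure in $z$. The class has VC dimension $d$, the distortion is $\rho(h_z,h_{z'})=\|z-z'\|_1/d$, and the disagreement coefficient is at most $d$.

This is an interval censoring model (Groeneboom and Wellner, 1992). For $d=m=1$ it is the current status model, for which minimax rates are already known; see Efromovich (2021).

Fix an integer $k\ge1$. For $j\in\{1,\dots,k\}^d$, let $b_j(z)=\prod_i\sin(2\pi kz_i)$ on the cube $D_j=\prod_i[(j_i-1)/k,\,j_i/k]$, and let $b_j=0$ elsewhere. For a vector of signs $\omega=(\omega_j)$, let $Q_\omega$ have density
$$
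f_\omega=1+\varepsilon\sum_j\omega_jb_j,\qquad\varepsilon=\frac{\min(L,1)}{8(\pi dk)^\alpha}.
$$
Each $Q_\omega$ is smooth, because
$$
|f_\omega(z)-f_\omega(z')|\le2\varepsilon\min\{1,\pi dk\rho\}\le L\rho^\alpha.
$$

Allow the learner to decide, in the light of everything seen so far, which task supplies the next example. The input is still drawn from $P$, and the total number of examples is bounded. The examples of task $t$ confine its parameter $z^t$ to a box $B_t=\prod_iJ_{ti}$. Up to a factor independent of $\omega$, the likelihood of the data is $\prod_tQ_\omega(B_t)$. Given the data, the $z^t$ are independent, and $z^t$ has law $Q_\omega$ conditioned on $B_t$.

**Lemma 4.1.** *Suppose that for every $\omega$,*
$$
\mathbb E_\omega\sum_t\prod_{i=1}^d\min\{1,(k|J_{ti}|)^{-2}\}\le2k^{2\alpha+d}.\tag{3}
$$
*Then every estimator satisfies $\max_\omega\mathbb E_\omega\|\hat Q-Q_\omega\|\ge ck^{-\alpha}$.*

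**Proof.** Let $\omega^j$ be $\omega$ with the $j$th sign reversed, and let $\mathbb P_\omega$ be the law of the data. Write $\langle b_j\rangle_B$ for the average of $b_j$ over $B$, and put
$$
1+\xi_t=Q_{\omega^j}(B_t)/Q_\omega(B_t).
$$
Under $\mathbb P_\omega$ this is the conditional mean of $f_{\omega^j}(z^t)/f_\omega(z^t)$ given the data, so $\mathbb E_\omega\xi_t=0$. Also $|\xi_t|\le4\varepsilon|\langle b_j\rangle_{B_t}|\le\frac12$. Since $-\ln(1+\xi)\le-\xi+\xi^2$ in this range,
$$
\mathrm{KL}(\mathbb P_\omega,\mathbb P_{\omega^j})\le16\varepsilon^2\,\mathbb E_\omega\sum_t\langle b_j\rangle_{B_t}^2.
$$

The sum $\sum_j\langle b_j\rangle_B^2$ factorises over the sides $J$ of $B$. Each factor is at most $1$, since the one-dimensional bumps are bounded by $1$ and have disjoint supports. At most two of these bumps have nonzero integral over $J$, and each such integral is at most $1/(\pi k)$ in size. So the factor is also at most $(k|J|)^{-2}$.

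By (3), the divergence averaged over $j$ is at most $32\varepsilon^2k^{2\alpha}\le\frac12$. By the inequalities of Pinsker and Jensen, the total variation distance $\delta_{\omega j}$ between $\mathbb P_\omega$ and $\mathbb P_{\omega^j}$ averages at most $\frac12$.

Finally, $|Q_\omega-Q_{\omega^j}|(D_j)=2\varepsilon(2/\pi)^dk^{-d}$, and so
$$
\mathbb E_\omega|\hat Q-Q_\omega|(D_j)+\mathbb E_{\omega^j}|\hat Q-Q_{\omega^j}|(D_j)\ge2\varepsilon(2/\pi)^dk^{-d}(1-\delta_{\omega j}).
$$
The same holds with each cube replaced by its interior, which makes the cubes disjoint. Summing over $j$ and averaging over $\omega$ gives a risk of at least $\varepsilon(2/\pi)^d/4$. □

## 4.2 Rows of equal length

**Theorem 4.2.** *Let $k_0=n^{1/(2\alpha+d)}$ and $\mu=\max\{1,k_0/m\}$. In the threshold scenario,*
$$
R_{\mathcal S}(n,m)\ge c\,n^{-\alpha/(2\alpha+d)}\Big(\frac{\mu^2}{\ln(e\mu)}\Big)^{\alpha d/(2\alpha+3d)}.
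$$

**Proof.** The left side of (3) is at most $\frac98$ times its value under $Q_0$. It can only increase if further examples are revealed. Therefore give each task exactly $m$ uniform inputs in each of the $d$ copies of $[0,1]$, which makes the sides of its box independent. The left side of (3) is then at most $\frac98n\gamma^d$, where
$$
\gamma=\mathbb E\min\{1,(k|J|)^{-2}\}
$$
and $J$ is the gap, among those formed by $m$ uniform points, that contains a further uniform point.

Each of the $m+1$ gaps has length at most $s$ with probability at most $ms$. Hence $\Pr(|J|\le s)\le(m+1)ms^2\le2m^2s^2$, and
$$
\gamma\le\int_0^1\min\Big\{1,\frac{2m^2}{k^2y}\Big\}\,dy.\tag{4}
$$

Take
$$
k=\Big\lceil2k_0\big(\ln(e\mu)/\mu^2\big)^{d/(2\alpha+3d)}\Big\rceil.
$$
The quantity being rounded is at least $1$, because $\mu\le k_0$. If $k\ge k_0$, then $n\gamma^d\le n\le k^{2\alpha+d}$. If $k<k_0$, then $\mu=k_0/m>k/m$, and (4) gives $\gamma\le4(m/k)^2\ln(e\mu)$. In that case
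$$
n\gamma^d\le\frac{4^d\,k_0^{2\alpha+3d}}{k^{2d}}\Big(\frac{\ln(e\mu)}{\mu^2}\Big)^d\le k^{2\alpha+d}.
$$
So (3) holds in both cases, and Lemma 4.1 applies. □

## 4.3 Adaptive sampling

**Theorem 4.3.** *In the threshold scenario, a learner that draws at most $N$ examples, choosing the tasks adaptively, has worst-case risk at least $cN^{-\alpha/(2\alpha+d+1)}$.*

**Proof.** Only $N$ tasks can be touched, so suppose that $N$ are drawn in advance. The left side of (3) is at most $\mathbb E_\omega\Phi/k$, where $\Phi=\sum_t1/|J_{t1}|$. Initially $\Phi=N$.

Suppose the next example comes from task $t$, and write $J=J_{t1}$. With probability $|J|/d$ the input splits $J$ in two. If $z^t$ were uniform on $B_t$, each part would be retained with probability proportional to its length. The new reciprocal length would then have mean $2/|J|$, so $\Phi$ would increase by $1/d$ in expectation.

The true conditional density of $z^t$ is at most $(1+\varepsilon)/(1-\varepsilon)\le2$ times the uniform density, and the increment is nonnegative. Each example therefore adds at most $2$ to $\mathbb E_\omega\Phi$, and at the end $\mathbb E_\omega\Phi\le3N$. Thus (3) holds with $k=\lceil(2N)^{1/(2\alpha+d+1)}\rceil$. □

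# 5 The Generalisation Surface

The bounds are now combined to describe the risk as a function of both $n$ and $m$.

## 5.1 Main bound

Let $R^*(N)$ be the worst-case minimax risk when $N$ examples may be divided adaptively among tasks.

**Theorem 5.1.**

1. *For every fixed $m\ge d$, and more generally for $d\le m\le n^{o(1)}$,*
$$R(n,m)=n^{-\alpha/(2\alpha+3d)+o(1)}.$$
2. *$R^*(N)\asymp N^{-\alpha/(2\alpha+d+1)}$. Samples with $nm=N$ attain this order if and only if $m\asymp N^{1/(2\alpha+d+1)}$.*
3. *Always $R(n,m)\ge cn^{-\alpha/(2\alpha+d)}$. This order is attained if and only if $m=\Omega(n^{1/(2\alpha+d)})$.*
4. *Fix $\theta\ge d$. For $d\le m\le n^{1/(2\alpha+d)}$, the worst-case risk over scenarios with disagreement coefficient at most $\theta$ is*
$$(nm^{2d})^{-\alpha/(2\alpha+3d)}\,n^{o(1)}.$$

**Proof.** For $m\le k_0$, the bound of Theorem 4.2 equals
$$
c\,\big(nm^{2d}\ln^d(e\mu)\big)^{-\alpha/(2\alpha+3d)}.
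$$
Parts 1 and 4 follow by comparing this with Theorems 3.2 and 3.3. Part 3 follows from Theorems 3.1 and 4.2, since $\mu^2/\ln(e\mu)$ is at least $1$ and is bounded only if $\mu$ is.

For part 2 put $m_*=N^{1/(2\alpha+d+1)}$. If $m\asymp m_*$ and $n=\lfloor N/m\rfloor$, Theorem 3.1 gives risk $O(m_*^{-\alpha})$, which matches Theorem 4.3.

It remains to exclude other values of $m$ when $nm=N$. If $m\ge m_*$, Theorem 4.2 gives risk at least
$$
c\,m_*^{-\alpha}(m/m_*)^{\alpha/(2\alpha+d)}.
$$
If $m<m_*$, then $\mu\ge m_*/m$ and $k_0=m_*\mu^{1/(2\alpha+d+1)}$. The risk is then at least $c\,m_*^{-\alpha}\mu^\kappa/\ln(e\mu)$, where
$$
\kappa=\frac{2\alpha d}{2\alpha+3d}-\frac{\alpha}{2\alpha+d+1}>0.
$$
In either case the order $m_*^{-\alpha}$ forces $m\asymp m_*$. □

## 5.2 Discussion and future directions

The exponents have a simple reading. Accuracy $k^{-\alpha}$ calls for a quantization with about $k^d$ cells. If whole code words were visible, $k^{2\alpha+d}$ tasks would suffice. Erasing all but $d$ bits multiplies the number of tasks by $k^{2d}$, whereas reading every bit multiplies the number of examples by only $k$. So although $d$ examples per task identify the environment, a learner who pays by the example should take far more.

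Two matters remain open. For arbitrary classes, with $m$ growing polynomially but more slowly than $n^{1/(2\alpha+d)}$, Theorems 3.2 and 4.2 differ in the power of $m$. It is also not known whether the factor $\tau$ in (1) can be replaced by a constant. Computation has not been considered.

# Appendix A. The Fundamental Theorem

This appendix proves (1), using only Lemma 2.1 and the notation of Definition 3.1. Constants depend only on $d$.

**Theorem A.1.** *If $C\subseteq\{0,1\}^K$ has VC dimension at most $d$ and $|K|=k$, then*
$$
\sum_{u\in C}W([u])\le(k+1)^d\,\tau(k).
$$

The exponent $d$ is best possible, since every term is at least $1$ and $C$ may have $\binom kd$ members. The plan is to prove a crude bound first, and then to arrange that it is only ever applied to conjunctions of width $k^{o(1)}$.

## A.1 A crude bound

**Lemma A.2.** *A conjunction of width $t\ge1$ has weight at most $At^{2d}$.*

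**Proof.** Let $W_t$ be the supremum of $W(\phi)$ over all classes $C'$ of VC dimension at most $d$ on $t$ coordinates and all $\phi\colon C'\to[-1,1]$. An expansion valid on a projection of a class is valid on the class itself. It therefore suffices to bound $W_t$. Clearly $W_t\le2^d$ for $t\le d$.

If $t>d$, some pattern is missing from $C'$. Join $u\in C'$ to it by a shortest path $u=u_0,\dots,u_s$ in the cube. Since $[u_s]=0$ on $C'$,
$$
[u]=\sum_{i=1}^s(-1)^{i-1}\big([u_{i-1}]+[u_i]\big).
$$
Each bracket is a conjunction of width $t-1$. Hence $W_t\le t2^tW_{t-1}$, so every $W_t$ is finite and $W_{2d}\le A$.

Now let $t>2d$, and orient the graph of $C'$ by Lemma 2.1. For each coordinate $x$, define $\phi_x$ on $C'$ as follows. If $u$ is the tail of an edge in direction $x$, let $\phi_x(u)$ be the value of $\phi$ at the head of that edge. Otherwise let $\phi_x(u)=\phi(u)$.

The function $\phi_x$ depends only on the other $t-1$ coordinates, so $W(\phi_x)\le W_{t-1}$. For each $u$ there are at most $d$ coordinates with $\phi_x(u)\ne\phi(u)$, so
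$$
\Big|\phi-\frac1t\sum_x\phi_x\Big|\le\frac{2d}t.
$$
Therefore $W_t\le W_{t-1}+(2d/t)W_t$. Iterating gives $W_t\le\binom t{2d}W_{2d}$. □

## A.2 Descents

By Lemma A.2 it may be assumed that $k>\max(d,16)$. A *node* is a pair $(U,u)$ with $U\subseteq K$, $|U|\ge d$ and $u\in C|_U$. Its *level* is $|U|$.

Orient the graph of every $C|_U$ by Lemma 2.1. At each node choose exactly $d$ *protected* coordinates of $U$, including the directions of all edges with tail $u$.

**Definition A.1.** A *descent* is a random sequence of nodes. From a node $(U,u)$ of level $t>d$ it picks one of the $t-d$ unprotected coordinates $x$ uniformly, and moves to $(U\setminus\{x\},u|_{U\setminus\{x\}})$. It stops at level $d$.

Let $u^x$ be $u$ with coordinate $x$ reversed. If $u^x\in C|_U$, this move also starts a new descent at $(U,u^x)$, called a *child* with *label* $x$.

Generation $0$ consists of one descent from each node $(K,u)$, $u\in C$. Generation $g+1$ consists of the children of generation $g$. All random choices are independent.

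Let $N_g$ be the number of descents in generation $g$, and put $\ell=d(1+\ln k)$. The following count is in the spirit of the random sampling arguments of Clarkson and Shor (1989).

**Lemma A.3.** *For some outcome of the random choices, $N_g\le4k^d(2\ell)^g$ for all $g\ge0$.*

**Proof.** Let $\beta_g(t)$ be the maximum, over nodes of level $t$, of the expected number of descents of generation $g$ that visit the node. A descent visiting $(U,u)$ either arrives from level $t+1$ or starts there.

For each $x\notin U$, at most one extension of $u$ to $U\cup\{x\}$ is able to delete $x$. Indeed, if both extensions exist, they form an edge whose tail protects $x$. Arrivals therefore contribute at most
$$
\frac{k-t}{t+1-d}\,\beta_g(t+1).
$$

A child starts at $(U,u)$ only when its parent deletes some $x$ at $(U,u^x)$. Then $x$ is unprotected at $u^x$, so $u$ is the tail of the edge between them. There are at most $d$ such $x$. For $g\ge1$ and $t>d$, starts therefore contribute at most
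$$
\frac d{t-d}\,\beta_{g-1}(t).
$$
No child starts at level $d$.

Put $e_g(t)=\binom{k-d}{t-d}\beta_g(t)$. The bound on arrivals gives $e_0(t)\le e_0(k)=1$. For $g\ge1$, setting $e_g(k+1)=0$, the two bounds become
$$
e_g(t)\le e_g(t+1)+\frac d{t-d}\,e_{g-1}(t)\quad(d<t\le k),\qquad e_g(d)\le e_g(d+1).
$$
By induction on $g$, $e_g(t)\le\ell^g$ for all $t$.

Every descent visits exactly one node of level $d$. Hence
$$
\mathbb EN_g\le2^d\binom kd\ell^g\le2k^d\ell^g.
$$
Thus $\sum_gN_g(2\ell)^{-g}$ has expectation at most $4k^d$, and some outcome does not exceed this value. □

Fix such an outcome. The next lemma shows that each child can be handled in either of two ways: it may be subtracted, or it may be excluded by fixing one more coordinate. A similar trade occurs in the partial identification method of Wigderson and Yehudayoff (2012).

**Lemma A.4.** *Suppose a descent runs from $(U,u)$ to $(B,u|_B)$, and that its children start at patterns $v_1,\dots,v_p$ with labels $x_1,\dots,x_p$. For $F\subseteq\{1,\dots,p\}$, let $u_F$ be the restriction of $u$ to $\{x_i:i\in F\}$. Then, on $C$,*
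$$
[u]=[u_F]\Big([u|_B]-\sum_{i\notin F}[v_i]\Big).
$$

**Proof.** Deleting $x$ from a pattern $v$ replaces $[v]$ by $[v]+[v^x]$. The second term vanishes on $C$ unless a child is started. Summing along the descent gives
$$
[u|_B]=[u]+\sum_i[v_i].
$$
Multiply by $[u_F]$. This leaves $[u]$ unchanged. It annihilates $[v_i]$ for each $i\in F$, because $v_i$ and $u$ differ at $x_i$. □

## A.3 Limiting the depth

Subtracting every child would require too many generations, while excluding every child would make the conjunctions too wide. The balance is struck with a variant of the rank of a tree (Ehrenfeucht and Haussler, 1989). Put
$$
s=\sqrt{\ln k\,\ln\ln k},\qquad\lambda=\lceil2\ell e^s\rceil,\qquad G=\lfloor\ln(4k^d)/s\rfloor.
$$
Let $\mathcal D_0$ be the set of all descents. Let $\mathcal D_{r+1}$ be the set of descents having at least $\lambda$ children in $\mathcal D_r$.

**Lemma A.5.** *No descent of generation $0$ lies in $\mathcal D_{G+1}$.*

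**Proof.** A descent of generation $0$ in $\mathcal D_r$ has at least $\lambda^r$ descendants in generation $r$. By Lemma A.3, $e^{sr}\le(\lambda/2\ell)^r\le4k^d$, so $r\le G$. □

**Lemma A.6.** *Suppose a descent starting at $(U,u)$ is not in $\mathcal D_{r+1}$. Then $[u]$ is a sum, with signs, of conjunctions of width at most $d+(r+1)\lambda$. There is at most one term for the descent itself and one for each of its descendants in the next $r$ generations.*

**Proof.** Apply Lemma A.4 with $F$ indexing the children that lie in $\mathcal D_r$, so that $|F|<\lambda$. If $r=0$, these are all the children, and a single term remains.

If $r>0$, the other children are not in $\mathcal D_r$. By induction their conjunctions $[v_i]$ have expansions of the stated kind, of width at most $d+r\lambda$. Multiplying any term by $[u_F]$ either annihilates it or gives a conjunction wider by less than $\lambda$. □

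**Proof of Theorem A.1.** By Lemmas A.5 and A.6, the functions $[u]$, $u\in C$, are signed sums of conjunctions of width at most $d+(G+1)\lambda$. By Lemma A.3 the total number of terms is at most $\sum_{g\le G}N_g\le8k^d(2\ell)^G$. Applying Lemma A.2 to each term,
$$
\sum_{u\in C}W([u])\le A\,k^d\,(2\ell)^G\,\big(d+(G+1)\lambda\big)^{2d}.
$$
Now $G\ln(2\ell)=O(\ln k\,\ln\ln k/s)=O(s)$ and $\ln\big(d+(G+1)\lambda\big)=O(s)$. The right side is therefore at most $k^de^{As}$. □
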